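# ε-Approximation in Stochastic LQ Control: The Exponents Are Farey Fractions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider infinite-horizon stochastic linear–quadratic (LQ) problems with indefinite costs, assuming that the system is mean-square stabilizable and the associated semidefinite program (SDP) is feasible. Adding $\epsilon I$ to the cost matrices raises the optimal value at a nonzero initial state by an amount of exact order $\epsilon^\alpha$. We determine which exponents occur. If the state has dimension $n$, then $\alpha=p/q$ with $1\le p\le q\le 2^n$, for any number of controls and Brownian motions. Every such fraction occurs with two Brownian motions. This follows from a classification, by a midpoint condition, of the possible lists of all $n$ exponents of a problem. With one Brownian motion the same restrictions hold, and we realize each of these fractions in dimension $2n$.

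**Key words:** stochastic LQ control, semidefinite programming, regularization, cheap control, mediated set.

**AMS subject classification:** 93E20, 90C22, 49N10.

## 1 Introduction

This paper concerns the problem

$$\text{(LQ)}\quad \min\ J(x_0,u):=\mathsf E\int_0^\infty (x^TQx+u^TRu)\,dt$$

$$\text{s.t.}\quad dx=(Ax+Bu)\,dt+\sum_{j=1}^d(C_jx+D_ju)\,dW_j,\qquad x(0)=x_0\in\mathbb R^n. \tag{1}$$

The coefficients are constant, $Q$ and $R$ are symmetric and possibly indefinite, and the $W_j$ are independent Brownian motions. Write $z=(u,x)\in\mathbb R^{m+n}$. An adapted control is admissible if its *energy* $\|z\|^2:=\mathsf E\int_0^\infty|z|^2dt$ is finite.

Yao, Zhang and Zhou [16] treat (LQ) by semidefinite programming. They take $d=1$, and remark that their results extend to larger $d$. Since the infimum $J^*(x_0)$ need not be attained, they replace $Q,R$ by $Q+\epsilon I,R+\epsilon I$, and prove that the perturbed value $J^*_\epsilon(x_0)$ tends to $J^*(x_0)$. In their Example 6.2 the error is of order $\sqrt\epsilon$. Under their standing assumptions (stabilizability and feasibility of the SDP), semialgebraicity gives in general

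$$J^*_\epsilon(x_0)-J^*(x_0)\sim c(x_0)\,\epsilon^{\alpha(x_0)},\qquad c(x_0)>0,\quad x_0\neq0. \tag{2}$$

The exponent also has a meaning independent of the approximation scheme. It equals 1 exactly when an optimal control exists. Otherwise, the least energy needed to come within $\delta$ of the infimum is of order $\delta^{-(1-\alpha)/\alpha}$.

We ask which numbers can be exponents. For every $n$ and every $d\ge2$, with $m$ unrestricted, the answer is the set of positive Farey fractions of order $2^n$:

$$\{p/q:\ 1\le p\le q\le2^n\}.$$

Thus a three-dimensional problem can have exponent $1/8$ or $3/7$, but not $4/9$. We also determine which exponents can occur together in one problem. For $d=1$ no other numbers occur, and all those with $q\le 2^{\lfloor n/2\rfloor}$ do.

Fractional powers are familiar from deterministic cheap control [6, 8], where a $k$-fold integrator produces the exponents $(2i-1)/(2k)$. Guerra and Sarychev [7] measure the singularity of deterministic problems by the growth of minimizing sequences. In the stochastic case, Sun and Yong [14] characterize attainability at all initial states, which is the case where all exponents equal 1. For general SDPs there are Hölder error bounds in terms of the singularity degree [11, 12], and bounds on the ramification of the central path [2]. These estimates do not say which exponents an LQ problem can have.

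Our classification uses a variant of Reznick's mediated sets [10]. The minimal size of a mediated set containing a given fraction was found by Wang [15], and we use both his theorem and his determinant argument. Averaging relations among exponents also appear in the work of Krüger and Renfrew [9] on the vector Dyson equation. The main task here is to derive such relations for a matrix equation, with a count that depends only on $n$.

The paper proceeds as follows. In §2 we define the exponents and the midpoint condition. Its necessity is proved in §3 and §4, and its sufficiency in §5. The results are assembled in §6 and illustrated in §7. An open case is stated in §8.

## 2 Preliminaries

### 2.1 The Perturbed Problem

For a real symmetric $M$ and complex vectors or matrices $\xi,\xi'$, write $M[\xi,\xi']=\operatorname{tr}(\xi^*M\xi')$ and $M[\xi]=M[\xi,\xi]$. The matrix $\mathcal L(P)$ of [16] is defined, for real $z$, by

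$$\mathcal L(P)[z]=Q[x]+R[u]+2x^TP(Ax+Bu)+\sum_jP[C_jx+D_ju].$$

Let $\mathcal A(P)=\mathcal L(P)-\mathcal L(0)$, with adjoint $\mathcal A^*$. Throughout, a *problem* is an instance of (LQ) such that

- system (1) is mean-square stabilizable, and
- $\mathcal L(P)\succeq0$ for some $P$.

For admissible $u$ and symmetric $P$, Itô's formula gives

$$J(x_0,u)+\epsilon\|z\|^2=P[x_0]+\mathsf E\int_0^\infty(\mathcal L(P)+\epsilon I)[z]\,dt. \tag{3}$$

The next facts are known [1, 5, 16]. We recall the argument for general $d$.

**Proposition 2.1** (i) System (1) is stabilizable if and only if $\mathcal A^*(Z)\prec0$ for some $Z\succeq0$.

(ii) For any problem and any $\epsilon\ge0$, the inequality $\mathcal L(P)+\epsilon I\succeq0$ has a greatest solution $P_\epsilon$. Moreover $J^*_\epsilon(x_0)=P_\epsilon[x_0]$, and $P_\epsilon\to P_0$ as $\epsilon\downarrow0$. For $\epsilon>0$ there is an optimal stabilizing feedback whose graph lies in the kernel of $\mathcal L(P_\epsilon)+\epsilon I$.

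**Proof.** (i) For a gain $K$, put $\Theta=\binom KI$. If $K$ is stabilizing, the closed-loop Lyapunov equation gives a suitable $Z=\Theta Y\Theta^T$.

Conversely, partition $Z$ into blocks $Z_B,Z_U,Z_N$ according to $(u,x)$. If $Z_N\xi=0$, then $Z_U\xi=0$, so $\mathcal A^*(Z)[\xi]\ge0$ and hence $\xi=0$. Take $K=Z_UZ_N^{-1}$. Then $Z=\Theta Z_N\Theta^T+\operatorname{diag}(Z',0)$ with $Z'\succeq0$. Therefore $\mathcal A^*(\Theta Z_N\Theta^T)\prec0$, which is the Lyapunov inequality for $K$.

(ii) For $\epsilon>0$, the SDP that maximizes $\operatorname{tr}P$ is strictly feasible. So is its dual: use $\Theta Y\Theta^T+\eta I$ with a stabilizing gain, small $\eta$, and $Y$ determined by the dual equation. Hence there are solutions with $(\mathcal L(P_\epsilon)+\epsilon I)Z=0$. The gain obtained from $Z$ in (i) has its graph in the kernel. By (3) it is optimal, with value $P_\epsilon[x_0]$, and $P_\epsilon$ dominates every feasible matrix.

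As $\epsilon\downarrow0$, the matrices $P_\epsilon$ decrease to a greatest solution $P_0$, and $P_0[x_0]\le J^*(x_0)\le P_\epsilon[x_0]$. □

### 2.2 Exponents

Put $L=\mathcal L(P_0)\succeq0$ and $\Delta_\epsilon=P_\epsilon-P_0$. By (3),

$$\Delta_\epsilon[x_0]=\min_u\ \mathsf E\int_0^\infty(L+\epsilon I)[z]\,dt .$$

Consequently $\Delta_\epsilon\succ0$, and $\Delta_{s\epsilon}\preceq s\Delta_\epsilon$ for $s\ge1$.

A semialgebraic function of $\epsilon$ has a convergent Puiseux expansion for small $\epsilon>0$ [4]. This applies to $\Delta_\epsilon$ and gives (2) with $\alpha(x_0)$ rational. Since $\Delta_\epsilon\to0$ and $\Delta_\epsilon\succeq\epsilon\Delta_1$ for $\epsilon\le1$, we have $0<\alpha(x_0)\le1$.

Set $\alpha(0)=\infty$. The sets $\{\alpha\ge a\}$ and $\{\alpha>a\}$ are subspaces. Let $X_a$ be the orthogonal complement of the second in the first, and let $\pi_a$ be the orthogonal projection onto $X_a$. Then $\mathbb R^n=\bigoplus_aX_a$. The *exponent list* $\mathcal E$ contains each number $a$ exactly $\dim X_a$ times.

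For a complex matrix $\xi\ne0$ with $n$ rows, let $\alpha(\xi)=\min\{a:\pi_a\xi\ne0\}$. Put $T_\epsilon=\sum_a\epsilon^{a/2}\pi_a$.

**Lemma 2.2** (i) The limit $\bar\Delta=\lim_{\epsilon\downarrow0}T_\epsilon^{-1}\Delta_\epsilon T_\epsilon^{-1}$ exists and is positive definite. In particular, the eigenvalues of $\Delta_\epsilon$ have exact orders $\epsilon^a$, $a\in\mathcal E$, and

$$\epsilon^{-a}\Delta_\epsilon[\xi,\xi']\to\bar\Delta[\pi_a\xi,\pi_a\xi']\qquad\text{if }\alpha(\xi),\alpha(\xi')\ge a. \tag{4}$$

(ii) If a Puiseux series $\xi(\epsilon)=\sum_\gamma\epsilon^\gamma\xi_\gamma$ satisfies $\Delta_\epsilon[\xi(\epsilon)]=O(\epsilon^b)$, then $\alpha(\xi_\gamma)\ge b-2\gamma$ for all $\gamma$.

**Proof.** By the Cauchy–Schwarz inequality the normalized matrix is bounded. Being semialgebraic, it converges. The inequality $\Delta_{2\epsilon}\preceq2\Delta_\epsilon$ gives $T_2\bar\Delta T_2\preceq2\bar\Delta$, so $\ker\bar\Delta$ is invariant under $T_2$. A nonzero kernel would therefore contain a nonzero vector $x$ of some $X_a$. But for such a vector $\bar\Delta[x]=c(x)>0$. This proves (i).

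In (ii), part (i) gives $\pi_a\xi(\epsilon)=O(\epsilon^{(b-a)/2})$. Hence $\pi_a\xi_\gamma=0$ whenever $a<b-2\gamma$. □

The following interpretation is the usual regularization argument; compare [13].

**Proposition 2.3** Let $x_0\ne0$ and $\alpha=\alpha(x_0)$. An optimal control at $x_0$ exists if and only if $\alpha=1$. If $\alpha<1$, then for some $c'>0$,

$$\inf\{\|z\|^2:\ J(x_0,u)\le J^*(x_0)+\delta\}\sim c'\delta^{-(1-\alpha)/\alpha}\qquad(\delta\downarrow0).$$

**Proof.** The function $f(\epsilon)=\Delta_\epsilon[x_0]$ is the minimum over $u$ of the affine functions $J-J^*+\epsilon\|z\|^2$. For small $\epsilon$, a minimizer $z^\epsilon$ therefore has

$$\|z^\epsilon\|^2=f'(\epsilon)\sim\alpha c\,\epsilon^{\alpha-1},\qquad J-J^*=f-\epsilon f'=((1-\alpha)c+o(1))\epsilon^\alpha .$$

No control with cost at most that of $z^\epsilon$ has smaller energy. For $\alpha<1$ this gives the formula and excludes attainment.

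For $\alpha=1$ the $z^\epsilon$ are bounded. The admissible pairs form a closed affine set on which $J-J^*=\mathsf E\int L[z]\,dt$ is convex and continuous. So any weak limit point is optimal. □

**Definition 2.4** (i) For $0\le l<r\le1$, the *chain* of length $k$ with endpoints $l,r$ consists of the midpoints of the $k$ equal subintervals of $[l,r]$:

$$l+\tau,\ l+3\tau,\ \dots,\ r-\tau,\qquad\tau=\frac{r-l}{2k}.$$

(ii) A finite list $\mathcal E$ of numbers in $(0,1]$ is *chained* if there is a family of chains, with endpoints in $\mathcal E\cup\{0,1\}$, such that

- every entry of $\mathcal E$ below 1 lies in at least one chain, and
- no number lies in more chains than its multiplicity in $\mathcal E$.

Chains may be repeated in the family. When all have length one, each entry below 1 is a midpoint of two distinct elements of $\mathcal E\cup\{0,1\}$, as in a mediated set.

## 3 Critical Modes

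We first make the Cayley substitution

$$H=\tfrac1{\sqrt2}[-B,\ I-A],\qquad F_0=\tfrac1{\sqrt2}[B,\ I+A],\qquad F_j=[D_j,\ C_j]\quad(1\le j\le d).$$

In this section and the next, $j$ runs from $0$ to $d$. We have

$$M_\epsilon:=\mathcal L(P_\epsilon)+\epsilon I=L+\epsilon I+\sum_jF_j^T\Delta_\epsilon F_j-H^T\Delta_\epsilon H\succeq0. \tag{5}$$

By Proposition 2.1, $\dim\ker M_\epsilon\ge n$. Also $M_\epsilon$ is positive definite on $\ker H$. Hence $H$ maps $\ker M_\epsilon$ bijectively onto $\mathbb R^n$.

**Definition 3.1** A *mode* of size $h$ is a tuple $S=(S_0,\dots,S_d)$ of complex $h\times h$ matrices that satisfies $\sum_jS_jS_j^*=I$ and has no nontrivial common invariant subspace. For an exponent $a<1$, put

$$\mathcal C_a(S)=\{\pi_aH\zeta:\ \zeta\in\mathbb C^{(m+n)\times h},\ L\zeta=0,\ \alpha(H\zeta)\ge a,\ \alpha(F_j\zeta-H\zeta S_j)>a\ \text{for all }j\}.$$

Without noise, a mode is a point of the unit circle, that is, a frequency on the imaginary axis or at infinity. Simultaneously similar modes give spaces $\mathcal C_a(S)$ of equal dimension.

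**Proposition 3.2** For every exponent $a<1$ there is a mode $S$ with $\mathcal C_a(S)\ne0$.

**Proof.** Define two positive definite forms on $X_a$:

$$\Gamma_+[x]=\bar\Delta[x],\qquad\Gamma_-[x]=\min\{\bar\Delta[y]:\pi_ay=x\}.$$

Given $x\in X_a$, let $y$ be the minimizer. Let $z(\epsilon)\in\ker M_\epsilon$ solve $Hz(\epsilon)=T_\epsilon^{-1}y$. By (5),

$$(L+\epsilon I)[z(\epsilon)]+\sum_j\Delta_\epsilon[F_jz(\epsilon)]=\Delta_\epsilon[T_\epsilon^{-1}y]\to\Gamma_-[x]. \tag{6}$$

The function $z(\epsilon)$ is semialgebraic and depends linearly on $x$. Let $\Phi x$ be its coefficient of $\epsilon^{-a/2}$. Then $H\Phi x=x$. Since $a>0$, (6) gives $L\Phi x=0$, and Lemma 2.2(ii) gives $\alpha(F_j\Phi x)\ge a$.

Put $N_j=\pi_aF_j\Phi$, an operator on $X_a$. By (6), the vectors $T_\epsilon F_jz(\epsilon)$ are bounded. They converge to vectors $y_j$ with $\pi_ay_j=N_jx$ and $\sum_j\bar\Delta[y_j]\le\Gamma_-[x]$. This proves the first of the inequalities

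$$\sum_jN_j^T\Gamma_-N_j\preceq\Gamma_-,\qquad\sum_jN_j^T\Gamma_+N_j\succeq\Gamma_+. \tag{7}$$

For the second, divide $M_\epsilon[\Phi x]\ge0$ by $\epsilon^a$, and use (4) and $a<1$.

Take a minimal nonzero common invariant subspace of the $N_j$ in the complexification of $X_a$. By the Perron–Frobenius theorem for cones [3], there is a nonzero Hermitian $Y\succeq0$, with range in this subspace, such that $\sum_jN_jYN_j^*=\lambda Y$ for some $\lambda\ge0$. Pairing with (7) gives $\lambda=1$.

The range of $Y$ is then invariant, so it is the whole minimal subspace. Write $Y=\xi\xi^*$ with $\xi$ of full column rank, and define $S_j$ by $N_j\xi=\xi S_j$. Then $S$ is a mode, and $\zeta=\Phi\xi$ shows that $\xi\in\mathcal C_a(S)$. □

The next result makes the final count independent of $m$ and $d$.

**Proposition 3.3** For every exponent $a<1$ and every finite set of pairwise non-similar modes, $\sum_S\dim\mathcal C_a(S)\le\dim X_a$.

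**Proof.** Consider the space of complex vectors $z$ with $Lz=0$, $\alpha(Hz)\ge a$ and all $\alpha(F_jz)\ge a$. On this space the form

$$\lim_{\epsilon\downarrow0}\epsilon^{-a}M_\epsilon[z]=\sum_j\bar\Delta[\pi_aF_jz]-\bar\Delta[\pi_aHz] \tag{8}$$

is positive semidefinite. On its null space, $\pi_aHz=0$ implies $\pi_aF_jz=0$ for all $j$. Hence there are operators $N_j'$ on the complexification of $X_a$ such that $\pi_aF_j=N_j'\pi_aH$ on that null space. They do not depend on $S$.

Let $\xi=\pi_aH\zeta\in\mathcal C_a(S)$, with $\zeta$ as in Definition 3.1. The sum of (8) over the columns of $\zeta$ is $\sum_j\bar\Delta[\xi S_j]-\bar\Delta[\xi]=0$. So every column lies in the null space, and $N_j'\xi=\xi S_j$.

By Schur's lemma on irreducible representations, the space of such intertwiners has dimension at most the number of composition factors of $(N_0',\dots,N_d')$ similar to $S$. Summing over $S$ gives the claim. □

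## 4 Chains

Fix a mode $S$ of size $h$. For $\zeta\in\mathbb C^{(m+n)\times h}$, define

$$G_j\zeta=F_j\zeta-H\zeta S_j,\qquad G\zeta=\sum_j(G_j\zeta)S_j^*,\qquad\Omega_\epsilon[\zeta]=(L+\epsilon I)[\zeta]+\sum_j\Delta_\epsilon[G_j\zeta].$$

Substitute $F_j\zeta=H\zeta S_j+G_j\zeta$ in (5). Since $\sum_jS_jS_j^*=I$, we obtain

$$M_\epsilon[\zeta]=\Omega_\epsilon[\zeta]+2\operatorname{Re}\Delta_\epsilon[H\zeta,G\zeta]. \tag{9}$$

This is the form belonging to a deterministic problem with state $H\zeta$, velocity $G\zeta$ and cost $\Omega_\epsilon$.

Let $\omega(\zeta)$ be the order in $\epsilon$ of $\Omega_\epsilon[\zeta]$, with $\omega(0)=\infty$. The terms of $\Omega_\epsilon$ are nonnegative, so

$$\omega(\zeta)\in\mathcal E\cup\{0,1\}\qquad\text{for }\zeta\ne0. \tag{10}$$

Treating these terms separately also shows that Lemma 2.2(ii) holds with $(\Omega_\epsilon,\omega)$ in place of $(\Delta_\epsilon,\alpha)$.

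For real $a,b$ and $\tau>0$, define the subspaces

$$\mathcal Z(b,\tau)=\{\zeta:\ \omega(\zeta)\ge b,\ \alpha(H\zeta)\ge b-\tau,\ \alpha(G\zeta)\ge b+\tau\},$$

$$U_a(\tau)=\pi_aH\,\mathcal Z(a+\tau,\tau),\qquad V_a(\tau)=\pi_aG\,\mathcal Z(a-\tau,\tau).$$

One can view $U_a(\tau)$ and $V_a(\tau)$ as the slow and fast states on the time scale $\epsilon^{-\tau}$. Both are step functions of $\tau$ with finitely many jumps. The first is decreasing and left-continuous, and the second is increasing and right-continuous.

**Lemma 4.1** (i) If $0<\sigma<\tau$, then $U_a(\tau)\cap V_a(\sigma)=0$.

(ii) If $\tau>0$ is rational, then $U_a(\tau)+V_a(\tau)=\pi_a\mathbb C^{n\times h}$.

**Proof.** (i) Let $\xi=\pi_aH\zeta=\pi_aG\zeta'$, where $\zeta\in\mathcal Z(a+\tau,\tau)$ and $\zeta'\in\mathcal Z(a-\sigma,\sigma)$. By (9), $M_\epsilon[\zeta]=O(\epsilon^{a+\tau})$ and $M_\epsilon[\zeta']=O(\epsilon^{a-\sigma})$. Polarizing (9) gives

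$$\Delta_\epsilon[H\zeta,G\zeta']=M_\epsilon[\zeta,\zeta']-\Omega_\epsilon[\zeta,\zeta']-\Delta_\epsilon[G\zeta,H\zeta'].$$

By the Cauchy–Schwarz inequality, each term on the right is $o(\epsilon^a)$. By (4), the left side is $\epsilon^a(\bar\Delta[\xi]+o(1))$. Hence $\xi=0$.

(ii) If $M_\epsilon\zeta=0$, then (9) gives

$$\Delta_\epsilon[\epsilon^\tau H\zeta-G\zeta]=\epsilon^{2\tau}\Delta_\epsilon[H\zeta]+\epsilon^\tau\Omega_\epsilon[\zeta]+\Delta_\epsilon[G\zeta]. \tag{11}$$

So $\epsilon^\tau H-G$ is injective on the $nh$-dimensional space of such $\zeta$, and maps it onto $\mathbb C^{n\times h}$.

Given $\xi=\pi_a\xi$, let $\zeta(\epsilon)=\sum_\gamma\epsilon^\gamma\zeta_\gamma$ be its preimage, which is semialgebraic in $\epsilon$. Each term on the right of (11) is then $O(\epsilon^a)$. Lemma 2.2(ii) and its version for $\Omega_\epsilon$ give

$$\zeta_0\in\mathcal Z(a-\tau,\tau),\qquad\zeta_{-\tau}\in\mathcal Z(a+\tau,\tau).$$

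Comparing constant terms in $(\epsilon^\tau H-G)\zeta(\epsilon)=\xi$ yields $\xi=H\zeta_{-\tau}-G\zeta_0$. Now apply $\pi_a$. □

By the lemma, $U_a$ and $V_a$ are complementary on every open interval where both are constant. Their jumps therefore have equal size:

$$\mu_S(a,\tau):=\dim U_a(\tau)-\dim U_a(\tau+)=\dim V_a(\tau)-\dim V_a(\tau-).$$

By (10), $U_a(\tau)=0$ when $a+\tau>1$. Thus $\mu_S(a,\tau)$ vanishes unless $a$ is an exponent below 1. For such an $a$, the condition $\omega(\zeta)>a$ means that $L\zeta=0$ and all $\alpha(G_j\zeta)>a$. It implies $\alpha(G\zeta)>a$. Hence $U_a(0+)=\mathcal C_a(S)$, and

$$\sum_{\tau>0}\mu_S(a,\tau)=\dim\mathcal C_a(S). \tag{12}$$

**Lemma 4.2** If $b\notin\mathcal E\cup\{0,1\}$, then $\mu_S(b-\tau,\tau)=\mu_S(b+\tau,\tau)$ for all $\tau>0$.

**Proof.** Let $f$ and $g$ be the restrictions of $\pi_{b-\tau}H$ and $\pi_{b+\tau}G$ to $\mathcal Z(b,\tau)$. By (10), $\omega(\zeta)\ge b$ is equivalent to $\omega(\zeta)>b$. The definitions then give

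$$U_{b-\tau}(\tau)=\operatorname{im}f,\qquad U_{b-\tau}(\tau+)=f(\ker g),$$

$$V_{b+\tau}(\tau)=\operatorname{im}g,\qquad V_{b+\tau}(\tau-)=g(\ker f).$$

Both jumps equal the codimension of $\ker f+\ker g$ in $\mathcal Z(b,\tau)$. □

**Theorem 4.3** The exponent list of every problem is chained.

**Proof.** For each exponent below 1, choose a mode by Proposition 3.2. Keep one mode from each similarity class.

For each retained $S$ and each $\tau>0$, split the set $\{a:\mu_S(a,\tau)>0\}$ into maximal arithmetic progressions with difference $2\tau$. Suppose one of them runs from $a'$ to $a''$. By maximality and Lemma 4.2, both $a'-\tau$ and $a''+\tau$ belong to $\mathcal E\cup\{0,1\}$. So the progression is a chain with permitted endpoints.

By (12), every exponent $a<1$ lies in at least one of these chains. By (12) and Proposition 3.3, it lies in at most $\dim X_a$ of them. □

## 5 Realization

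We now prove the converse. Each chain becomes an integrator. Its input and output are charged the appropriate powers of $\epsilon$ by feeding them, as noise, into other integrators. Giving the integrators different volatilities lets them share the Brownian motions.

**Theorem 5.1** Every chained list of length $n$ is the exponent list of a problem with $d=2$, $Q=0$ and $R\succeq0$. If the family of chains consists of two identical halves, one can take $d=1$.

**Proof.** *Step 1: The system.* Every coordinate of $z$ receives a *price*, and every state coordinate also receives a *label*. The labels will be the exponents.

There is a control $u_l$, of price $l$, for $l=0$ and for every other value $l$ of a lower endpoint. The state is divided into blocks, on which we define a linear map $A_0x+B_0u$.

- A chain with data $l,r,k,\tau$ gives a block $y_1,\dots,y_k$. The *chain state* $y_i$ has label $a_i=l+(2i-1)\tau$ and price $b_i=l+2i\tau$. Its entry in $A_0x+B_0u$ is $y_{i-1}$, where $y_0:=u_l$.
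- Each entry $a$ of the list not used by the chains gives a *spare* block with one state $y_1$. Its label and price are both $a$. Its entry in $A_0x+B_0u$ is $-y_1/4$.

Call the last state of a block its *output*. For each value $b<1$ in the list, choose unit vectors $e(b),e'(b)$ belonging to chain states with label $b$. For $d=1$, take $e(b)$ in the first half of the family and $e'(b)$ in the second. With a constant $\beta$, set

$$Nx=\beta\sum_{\text{outputs }y\text{ of price }b<1}y\,e(b),\qquad N'u=\beta\sum_{l>0}u_l\,e'(l).$$

Let $(v,v')=(Nx,N'u)$ if $d=2$, and $(v,v')=(Nx+N'u,0)$ if $d=1$. Number the blocks $g=1,2,\dots$, and let $\Lambda$ equal $g\nu I$ on block $g$, for a constant $\nu$. The system and cost are

$$dx=\big[(A_0-\tfrac12\Lambda^2)x+B_0u-\Lambda v\big]dt+(\Lambda x+v)\,dW_1+v'\,dW_2,\qquad J=2\,\mathsf E\int_0^\infty u_0^2\,dt.$$

Direct expansion gives

$$\begin{aligned}\mathcal L(P)[z]={}&2u_0^2+2x^TP(A_0x+B_0u)+P[v]+P[v']\\&+2x^T(\Lambda P-P\Lambda)v-\frac{\nu^2}2\sum_{g,g'}(g-g')^2x_g^TP_{gg'}x_{g'}.\end{aligned} \tag{13}$$

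Let $T$ and $\hat T$ be diagonal, with entries $\epsilon^{a/2}$ and $\epsilon^{b/2}$ for a state with label $a$ and price $b$. We take $\epsilon\le1$, so $\hat T\preceq T$.

*Step 2: A lower bound.* For each chain block choose $\Pi_g\succ0$ with

$$\Pi_gA_0+A_0^T\Pi_g-\Pi_ge_1e_1^T\Pi_g+e_ke_k^T\succ0, \tag{14}$$

where $A_0$ is restricted to the block. To find one, let $\Pi^\circ\succ0$ be the stabilizing solution of the corresponding Riccati equation; the integrator is controllable and observable. Let $Y$ solve $A_c^TY+YA_c=-I$, where $A_c=A_0-e_1e_1^T\Pi^\circ$. At $\Pi^\circ-\eta Y$ the left side of (14) is $\eta I+O(\eta^2)$.

Put $\Pi_g=1$ on spare blocks and $\Pi=\operatorname{diag}(\Pi_g)$. Fix $\beta$ with $\beta^2\Pi\succeq2I$.

Obtain $\tilde z=(\tilde u,\tilde x)$ by multiplying each coordinate of price $b$ by $\epsilon^{b/2}$. The labels and prices give

$$TNx=N\tilde x,\qquad TN'u=N'\tilde u,\qquad x^TT\Pi T(A_0x+B_0u)=\tilde x^T\Pi(A_0\tilde x+B_0\tilde u).$$

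For $P=T\Pi T$, the second line of (13) vanishes. Also $P[v]+P[v']=\Pi[N\tilde x]+\Pi[N'\tilde u]$; when $d=1$ this holds because the two vectors occupy different blocks. Since $2u_0^2+\Pi[N'\tilde u]\ge2|\tilde u|^2$, completing a square yields

$$(\mathcal L(T\Pi T)+\epsilon I)[z]\ge|\tilde u|^2+\Sigma[\tilde x],$$

$$\Sigma:=\Pi A_0+A_0^T\Pi-\Pi B_0B_0^T\Pi+N^T\Pi N+I_1,$$

where $I_1$ projects onto the outputs of price 1. The matrix $\Sigma$ is independent of $\epsilon$ and $\nu$. Its diagonal blocks are positive definite: use (14) for chains, while spare blocks give at least $1/2$.

Define $\Xi_{gg}=0$ and $\Xi_{gg'}=2\Sigma_{gg'}/(\nu^2(g-g')^2)$ for $g\ne g'$. Put

$$\hat P=T\Pi T+\hat T\Xi\hat T.$$

For $P=\hat P$, the last term of (13) cancels the off-diagonal blocks of $\Sigma$. The other new terms are

$$2\tilde x^T\Xi\hat T(A_0x+B_0u)+\Xi[\hat Tv]+\Xi[\hat Tv']+2\tilde x^T(\Lambda\Xi-\Xi\Lambda)\hat Tv.$$

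The vectors $\hat T(A_0x+B_0u)$, $\hat Tv$ and $\hat Tv'$ are $O(|\tilde z|)$, uniformly in $\epsilon\le1$ and $\nu$. So these terms total $O(|\tilde z|^2/\nu)$. Fixing $\nu$ large, we obtain

$$\mathcal L(\hat P)+\epsilon I\succeq0,\qquad\hat P\succeq\tfrac12T\Pi T\qquad(0<\epsilon\le1). \tag{15}$$

*Step 3: An upper bound.* Let $P\succeq0$ satisfy $\mathcal L(P)+\epsilon I\succeq0$. For $\kappa>0$ and $\epsilon\le e^{-\kappa}$, the function

$$\phi(b)=\epsilon^be^{\kappa b(1-b)}$$

decreases on $[0,1]$ from $1$ to $\epsilon$. Let $\rho\ge1$ be the least number such that $P_{ii}\le\rho\,\phi(a_i)$ for all chain states. Below, the constants in $\lesssim$ do not depend on $P$, $\epsilon$ or $\kappa$. Since $P\succeq0$,

$$P[w]\lesssim\rho\,\phi(b)|w|^2\quad\text{if $w$ is supported on chain states with labels}\ge b. \tag{16}$$

Fix a chain block $g$ and put $\Lambda'=\Lambda-g\nu I$. Formula (13) is unchanged when $\Lambda$ is replaced by $\Lambda'$. Hence

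$$\mathcal L(P)[z]=2u_0^2+2x^TPf+P[\Lambda'x+v]+P[v'],\qquad f:=(A_0-\tfrac12\Lambda'^2)x+B_0u-\Lambda'v. \tag{17}$$

Give arbitrary values to $y_0=u_l$ and to the states $y=(y_1,\dots,y_k)$ of this block. Set all other controls and all spare states to zero. Choose the remaining chain states so that $f$ vanishes outside block $g$. This can be done in increasing order of labels. Indeed, the equation for a state of label $a$ contains that state with a nonzero coefficient, and otherwise only coordinates of price at most $a$.

Regard $y$ as a vector in $\mathbb R^n$. By this recursion, each of $x-y$, $\Lambda'x$, $v$ and $v'$ has the form $y_0w+y_kw'$. Here $w$ and $w'$ are fixed vectors supported on chain states with labels at least $l$ and at least $r$, respectively. On block $g$ we have $f=(y_0,\dots,y_{k-1})$, and $a_{j+1}>b_j$. Using $2(x-y)^TPf\le P[x-y]+P[f]$ together with (16) and (17), we get

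$$-2y^TPf\lesssim\rho\sum_{j=0}^k\phi(b_j)\,y_j^2,\qquad b_0=l. \tag{18}$$

Fix a trajectory $\bar y$ of the integrator $\dot y_j=y_{j-1}$ that goes from $e_i$ to $0$ in unit time. For every $\lambda>0$, the functions $y_j(t)=\lambda^{i-j}\bar y_j(\lambda t)$ form another trajectory from $e_i$ to $0$. Integrating (18) along it gives

$$P_{ii}\lesssim\rho\sum_{j=0}^k\phi(b_j)\lambda^{2(i-j)-1}=\rho\sum_{j=0}^k\phi(b_j)\lambda^{(a_i-b_j)/\tau}.$$

Take $\log\lambda=\tau(\log\phi)'(a_i)$. The $j$th summand becomes $\phi(a_i)e^{-\kappa(b_j-a_i)^2}$, and $|b_j-a_i|\ge\tau$. Thus

$$P_{ii}\lesssim\rho\,e^{-\kappa\tau^2}\phi(a_i).$$

Fix $\kappa$ so large that this implies $P_{ii}\le\frac\rho2\phi(a_i)$ for every chain state. The minimality of $\rho$ then forces $\rho=1$.

For a spare state with unit vector $e_i$ and label $a$, use the same recursion with this state equal to 1 and $u=0$. Then $f=-e_i/4$. The vectors $x-e_i$, $\Lambda'x$, $v$ and $v'$ are supported on chain states with labels at least $a$. Since $2x^TPf\le-\frac14P_{ii}+\frac14P[x-e_i]$, (16) and (17) give $P_{ii}\lesssim\phi(a)$.

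We conclude that there is a constant $c$ such that, for all small $\epsilon$,

$$P\succeq0,\quad\mathcal L(P)+\epsilon I\succeq0\quad\Longrightarrow\quad P\preceq cT^2. \tag{19}$$

*Step 4: Conclusion.* Suppose the system were not stabilizable. Proposition 2.1(i) and separation would give a nonzero $P\succeq0$ with $\mathcal A(P)\succeq0$. Since $\mathcal L(0)\succeq0$, large multiples of $P$ would contradict (19). So both standing assumptions hold.

By (15) and (19), $\frac12T\Pi T\preceq P_\epsilon\preceq cT^2$ for small $\epsilon$. Hence $P_0=0$, and the exponents are the labels. □

## 6 Synthesis

Theorems 4.3 and 5.1 give the classification. Extra Brownian motions can always be added with zero coefficients.

**Theorem 6.1** Fix $d\ge2$. For a list $\mathcal E$ of $n$ numbers in $(0,1]$, the following are equivalent.

**(a)** $\mathcal E$ is the exponent list of a stabilizable LQ problem with feasible SDP, $n$ states, $d$ Brownian motions and some number of controls.

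**(b)** $\mathcal E$ is chained.

The implication **(a)** ⇒ **(b)** also holds for $d=1$.

To pass to individual exponents, we adapt the determinant argument for mediated sets in [15, Theorem 11], which builds on [10].

**Lemma 6.2** The entries of a chained list of length $n$ are fractions with a common denominator at most $2^n$.

**Proof.** We may assume that some entry is below 1. For each chain of length $k$, introduce $2k-1$ nodes with values $l+\tau,l+2\tau,\dots,r-\tau$. Each value is the mean of its two neighbors, where $l$ and $r$ count as the outer neighbors. An endpoint other than $0$ or $1$ lies in another chain; identify it with a node of that chain.

The vector $w$ of node values then solves $(2I-Y)w=t$, where $Y$ and $t$ have nonnegative integer entries and $Y/2$ is substochastic. Repeatedly moving to the lower neighbor leads from any node to the endpoint $0$. So $Y/2$ has spectral radius below 1.

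The formula

$$\log\det(I-Y/2)=-\sum_{s\ge1}\frac{\operatorname{tr}\big((Y/2)^s\big)}s$$

shows that deleting the entries linking different chains cannot decrease the determinant. What remains of $2I-Y$ is block diagonal, with a tridiagonal block of determinant $2k$ for each chain. The chain lengths sum to at most $n$, so

$$0<\det(2I-Y)\le\prod_{\text{chains}}2k\le\prod_{\text{chains}}2^k\le2^n .$$

By Cramer's rule, this determinant is a common denominator. □

**Theorem 6.3** Fix $n$ and $d$. Let $\mathcal R(n,d)$ be the set of values $\alpha(x_0)$, $x_0\ne0$, over all stabilizable LQ problems with feasible SDP, $n$ states, $d$ Brownian motions and any number of controls. Write $\mathcal F_N=\{p/q:1\le p\le q\le N\}$. Then

$$\mathcal R(n,d)=\mathcal F_{2^n}\quad(d\ge2),\qquad\quad\mathcal F_{2^{\lfloor n/2\rfloor}}\subseteq\mathcal R(n,1)\subseteq\mathcal F_{2^n}.$$

**Proof.** Theorem 4.3 and Lemma 6.2 give $\mathcal R(n,d)\subseteq\mathcal F_{2^n}$. The value 1 is realized by $dx=-x\,dt$ with zero cost.

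For the other values we use [15, Theorem 18]. It states that, for coprime integers $0<p<q$, there is a set of $\lceil\log_2q\rceil$ integers containing $p$, each of which is the mean of two distinct numbers taken from the set or from $\{0,q\}$.

Divide this set by $q$. The result is a list in $(0,1)$ that contains $p/q$ and is chained by chains of length one. For $d\ge2$, pad it with ones to length $n$ and apply Theorem 5.1. For $d=1$, first double every entry and every chain. □

By Proposition 2.3, for $d\ge2$ the possible energy laws at an initial state without an optimal control are therefore exactly $\delta^{-s/p}$, where $p,s$ are positive integers with $p+s\le2^n$.

The classification also describes convergence in norm, which is governed by the smallest exponent.

**Corollary 6.4** Fix $d\ge1$. Over problems of all dimensions, the possible exponents of $\|P_\epsilon-P_0\|$ are exactly 1 and the rationals in $(0,1/2]$.

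**Proof.** If the smallest exponent is below 1, it is the first element of a chain with lower endpoint $0$. So it equals $r/(2k)\le1/2$.

Conversely, the lists $(1)$ and $(1/2)$ are chained. For rational $0<a<1/2$, take the list constructed in the preceding proof for $a/(1-a)$, and apply the map $t\mapsto a+(1-a)t$. The image lies in $(a,1)$ and contains $2a$. Adjoin $a$, the midpoint of $0$ and $2a$. This gives a chained list with minimum $a$. In each case, double the list and apply Theorem 5.1. □

## 7 Examples

The first example lists all possibilities in dimensions one and two.

**Example 7.1** For $n=1$ the only chained lists are $(1)$ and $(1/2)$. So the square-root error in [16, Example 6.2] is forced by non-attainability.

For $n=2$, two distinct entries below 1 either form one chain with endpoints $0,1$, or form two chains of length one. Including the remaining cases, there are seven lists:

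$$(1,1),\quad(\tfrac12,1),\quad(\tfrac12,\tfrac12),\quad(\tfrac14,\tfrac34),\quad(\tfrac14,\tfrac12),\quad(\tfrac12,\tfrac34),\quad(\tfrac13,\tfrac23).$$

For instance, if a planar problem converges like $\epsilon^{1/3}$ at one initial state, then it converges like $\epsilon^{2/3}$ along exactly one line through the origin.

The second example shows how an odd denominator arises, already with one Brownian motion.

**Example 7.2** Minimize $\mathsf E\int_0^\infty u_1^2\,dt$ subject to

$$dx_1=u_1\,dt+u_2\,dW,\qquad dx_2=u_2\,dt+x_1\,dW.$$

For $P=\operatorname{diag}(p_1,p_2)$, the form $\mathcal L(P)+\epsilon I$ is

$$\big[(1+\epsilon)u_1^2+2p_1u_1x_1+(p_2+\epsilon)x_1^2\big]+\big[(p_1+\epsilon)u_2^2+2p_2u_2x_2+\epsilon x_2^2\big].$$

By the intermediate value theorem there are $p_1,p_2>0$ with

$$p_1^2=(1+\epsilon)(p_2+\epsilon),\qquad p_2^2=\epsilon(p_1+\epsilon).$$

Both brackets are then squares. The feedback that annihilates them is stabilizing, with Lyapunov matrix $P$. So $P=P_\epsilon$ by (3).

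The equations give $p_1\ge\epsilon^{1/2}$ and $p_2\ge\epsilon^{3/4}$. Hence $p_1^2\sim p_2$ and $p_2^2\sim\epsilon p_1$, so

$$p_1\sim\epsilon^{1/3},\qquad p_2\sim\epsilon^{2/3}.$$

Coming within $\delta$ of the infimum takes energy of order $\delta^{-2}$ from the initial state $(1,0)$, and of order $\delta^{-1/2}$ from $(0,1)$.

## 8 Conclusions

For stabilizable LQ problems with feasible SDP, the exponents of the ε-approximation form a chained list. With two or more Brownian motions this is the only restriction, and the exponents available in dimension $n$ are exactly the positive Farey fractions of order $2^n$.

With one Brownian motion every rational in $(0,1]$ still occurs, but our construction doubles the state dimension. We have not determined whether $\mathcal R(n,1)=\mathcal F_{2^n}$ for every $n$.
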